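\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Learning to Sample from Censored Ising Models up to the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A censored Markov random field (CMRF) is an Ising model of which only some spins, say $n$, are observed. For every fixed $\epsilon>0$, we give a polynomial time algorithm that learns to sample from a CMRF within earthmover distance $\epsilon n$. It works throughout the tree uniqueness regime, and also for dense models whose interaction matrix has spectral width less than one. The earlier guarantee of Moitra, Mossel and Sandon required bounded degree $d$ and weights below $1/(2d)$. Our algorithm uses no graph structure: it learns every distribution on the cube whose covariance stays bounded under external fields. For sparse models we also reduce the exponent of the running time from $\mathrm{poly}(1/\epsilon)$ to $O(\log(1/\epsilon))$. Beyond either threshold, we show that no number of samples polynomial in $n$ suffices.
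\end{abstract}

\section{Introduction}

Markov random fields specify a distribution on many variables through local interactions. When every variable is observed, learning them is well understood. Ising models with bounded degree and bounded weights can be recovered efficiently at any fixed temperature~\cite{Bresler,KM}. One can also learn to generate new samples from any Ising model whose interaction matrix has its spectrum in an interval of length less than one~\cite{AJKPV,KLV}, and Risteski and Vuong~\cite{RV} showed that this task becomes cryptographically hard just past that point.

Much less is known when some of the nodes are hidden. The observed nodes then have interactions of all orders, and the underlying graph cannot in general be identified. Basic testing questions are intractable~\cite{BMV}, and even restricted Boltzmann machines whose hidden units have bounded degree can encode sparse parities with noise~\cite{BKM}.

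Most positive results restrict the position of the hidden nodes. There are algorithms for trees and locally treelike graphs~\cite{MR,AV} and for several classes of restricted Boltzmann machines~\cite{BKM,BB,GKK}. Mei and Wu~\cite{MW} bound the sample complexity of diffusion models for certain Ising models with latent variables, but not the time needed to train them. Moitra, Mossel and Sandon~\cite{MMS} allow an arbitrary hidden set by asking only for a generator, in the spirit of~\cite{KMRRSS}. They call this {\em learning to sample}. Their main theorem concerns models on $N$ vertices with degrees at most $d$ and with weights and biases at most $b$, where $bd<1/2$. It achieves earthmover error $\epsilon N$ in time $N^{\mathrm{poly}(1/\epsilon)}$. To our knowledge this has remained the best guarantee for arbitrary hidden sets.

\subsection{Our Contributions}

We extend the theorem of~\cite{MMS} to the full uniqueness regime $(d-1)\tanh b<1$, and to models of unbounded degree up to the spectral threshold. Both extensions follow from one theorem whose only hypothesis is a bound on covariances.

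The algorithm of~\cite{MMS} finds, for each visible spin, a constant number of other spins that predict it, and then runs Glauber dynamics. In a dense model such sets need not exist. Low degree polynomials are a natural substitute. Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV} recently showed that noise stable functions are well approximated by them under high temperature distributions, and Bizeul and Klartag~\cite{BK} obtained related approximation results for strongly log-concave measures. However, these approximations hold on average over the true distribution $\mu$. A sampler that feeds its own output into a learned polynomial produces inputs on which that polynomial is uncontrolled. Average accuracy leads to a distribution $\hat\mu$ with $D_{KL}(\mu\|\hat\mu)\le\epsilon n$, and such a $\hat\mu$ may put all but $e^{-\epsilon n}$ of its mass on a single point.

Our main idea is a way to build a generator without any such feedback. We construct a sequence of random vectors that begins with a true sample and ends with pure Gaussian noise. Each vector forgets a little of the sample and, in exchange, records some of the noise that was used to hide it. We regress the sample on the first vector, regress the result on the second, and so on. Over $L$ steps, each regression loses only $O(1/L^2)$ in mean square per coordinate, and a martingale coupling shows that these losses add. The final regression function therefore takes pure noise as input and has almost the distribution of the sample. Every polynomial is evaluated only on the distribution on which it was fitted.

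\subsection{Terminology}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|V\|_2=(\E V^2)^{1/2}$ for a real random variable $V$. Arithmetic operations and standard Gaussian draws have unit cost. Throughout, $n\ge2$ and $0<\epsilon\le1/2$.

\begin{definition}
Let $M$ be a symmetric $N\times N$ matrix with zero diagonal and let $\theta\in\R^N$. The {\em Ising model} with weights $M$ and biases $\theta$ gives $x\in\{-1,1\}^N$ probability proportional to $\exp(\theta\cdot x+\frac12x\cdot Mx)$. Its marginal on a set of $n$ {\em visible} vertices is a {\em CMRF}. The model is {\em $(b,d)$-sparse} if each row of $M$ has at most $d$ nonzero entries, all in $[-b,b]$. Its {\em spectral width} is $\Delta(M)=\lambda_{\max}(M)-\lambda_{\min}(M)$.
\end{definition}

\begin{definition}[\cite{MMS}]
The {\em earthmover distance} $W(\mu,\nu)$ between distributions on $\{-1,1\}^n$ is the least expected Hamming distance under a coupling of $\mu$ and $\nu$. Suppose that a randomized algorithm receives independent samples from $\mu$ and outputs a point of $\{-1,1\}^n$. Let $\hat\mu$ be the law of its output conditioned on the samples. Its {\em earthmover error} is $\E\,W(\hat\mu,\mu)$, and its {\em total variation error} is $\E\,TV(\hat\mu,\mu)$.
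\end{definition}

Because of the conditioning, returning one of the samples does not give small error. Our notion of high temperature is the following one, studied by Eldan and Shamir~\cite{ES}.

\begin{definition}
Let $\mu$ be supported on a finite subset of $\R^q$ whose points all have the same norm. For $y\in\R^q$, the {\em tilt} $\mu_y$ is given by $\mu_y(x)\propto\mu(x)e^{y\cdot x}$. We say that $\mu$, or a random vector with law $\mu$, is {\em $\kappa$-semi-log-concave} if $\Cov(\mu_y)\preceq\kappa I$ for every $y$.
\end{definition}

\begin{remark}\label{rem:closed}
This property is preserved by tilting. On the cube it is also preserved by censoring, since the covariance matrix of a tilt of the marginal is a principal submatrix of the covariance matrix of a tilt of the full distribution.
\end{remark}

\subsection{Main Result}

\begin{theorem}\label{thm:intro}
For $\kappa\ge1$, one can learn to sample from any $\kappa$-semi-log-concave distribution on $\{-1,1\}^n$ with earthmover error $\epsilon n$ in time $n^{(1/\epsilon)^{O(\kappa)}}$. In particular, time $n^{\mathrm{poly}(1/\epsilon)}$ suffices for CMRFs in each of the following classes, where $b$, $d$ and $\alpha<1$ are constants:
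\begin{enumerate}
\item $(b,d)$-sparse models with $(d-1)\tanh b<1$;
\item models with $\Delta(M)\le\alpha$;
\item models for which the matrix $(\tanh|M_{uv}|)_{u,v}$ has operator norm at most $\alpha$.
\end{enumerate}
The biases and the number of hidden vertices are unrestricted.
\end{theorem}

This follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:kappa}. Each of the three conditions is implied by $bd<1/2$. The second holds with high probability for the Sherrington--Kirkpatrick model at any inverse temperature below $1/4$, and the third holds whenever $\max_u\sum_v|M_{uv}|\le\alpha$. Both the error and the running time are measured against the number $n$ of visible vertices, rather than against $N$.

In Theorem~\ref{thm:sparse} we obtain better running times for the first class. With bounded biases, as in~\cite{MMS}, the exponent drops to $O(\log(1/\epsilon))$. With arbitrary biases, we achieve small total variation error in quasipolynomial time.

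Finally, the first two thresholds in Theorem~\ref{thm:intro} cannot be raised. We show in Theorem~\ref{thm:lower} that if $(d-1)\tanh b>1$, or if the spectral width may be any fixed number above $1$, then every algorithm with $\mathrm{poly}(n)$ samples has error $\Omega(n)$ on some CMRF with $\mathrm{poly}(n)$ vertices.

\section{Polynomial Approximation at High Temperatures}\label{sec:tools}

This section collects the analytic facts that we need. They adapt known arguments, so their proofs are placed in the appendix. We write $\Gamma$ for a standard Gaussian vector that is independent of all other variables.

\begin{lemma}\label{lem:poincare}
Let $U$ be $\lambda$-semi-log-concave and let $s>0$ satisfy $s^2\ge2\lambda$. If $f$ is $C^1$ and $|\nabla f|\le\ell$, then $\Var f(U+s\Gamma)\le2s^2\ell^2$.
\end{lemma}

The next theorem is a variant of the approximation results in~\cite{BK,CGMV}. Its proof uses a monotonicity computation of the kind introduced by Klartag and Putterman~\cite{KP}. We need it for Gaussian convolutions that may fail to be log-concave.

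\begin{theorem}\label{thm:jackson}
Let $U\in\R^q$ be $\lambda$-semi-log-concave with $\lambda\ge1$, and let $Z=U+\Gamma$. Let $f:\R^q\to[-1,1]$ be $C^1$ with $|\nabla f|\le\ell$. For every integer $K\ge1$ and every $0<\delta\le1/(2\lambda)$,
\[
\min_{\deg p\le K}\|f(Z)-p(Z)\|_2\le\ell\sqrt{2\delta}+\exp(-\delta Ke^{-\lambda}/2).
\]
\end{theorem}

We now turn to Ising models. Let $\omega(u,v)$ be the sum, over all self-avoiding walks from $u$ to $v$, of the product of $\tanh|M_e|$ over the edges $e$ of the walk. Thus $\omega$ is symmetric and $\omega(u,u)=1$. In a $(b,d)$-sparse model with $(d-1)\tanh b<1$,
\begin{equation}\label{eq:rows}
\sum_v\omega(u,v)\le1+\sum_{k\ge1}d(d-1)^{k-1}\tanh^kb=\frac{1+\tanh b}{1-(d-1)\tanh b}=:\kappa_{b,d}.
\end{equation}
The next two statements are standard; see~\cite{Weitz,CLV} for the bounds in terms of walks and~\cite{BaBo,EKZ} for the spectral bound.

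\begin{lemma}\label{lem:influence}
In any Ising model, $|\Cov(X_u,X_v)|\le\omega(u,v)\Var(X_u)$. If $u\in J$ and $v\notin J$, then flipping $x_u$ changes $\E[X_v\mid X_J=x_J]$ by at most $2\omega(u,v)$.
\end{lemma}

\begin{corollary}\label{cor:kappa}
CMRFs in the first class of Theorem~\ref{thm:intro} are $\kappa_{b,d}$-semi-log-concave. Those in the second and third classes are $\frac1{1-\alpha}$-semi-log-concave.
\end{corollary}

For sparse models we also use a uniform approximation. It combines Barvinok's interpolation method~\cite{Barvinok} with contraction of the tree recursion in the complex plane, as in~\cite{PR,LSS}.

\begin{lemma}\label{lem:uniform}
If $(d-1)\tanh b<1$, there is a constant $C=C(b,d)$ with the following property. For every $(b,d)$-sparse Ising model, vertex set $J$, vertex $v\notin J$ and $0<\eta\le1/2$, there is a multilinear polynomial $p$ of degree at most $C\ln(1/\eta)$, in at most $\eta^{-C}$ variables, such that $|\E[X_v\mid X_J=x]-p(x)|\le\eta$ for all $x\in\{-1,1\}^J$.
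\end{lemma}

\section{Learning CMRFs below the thresholds}

\subsection{Guarantees for general and for sparse models}

The formal version of our main result controls each coordinate separately.

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$ and let $\mu$ be a $\kappa$-semi-log-concave distribution on $\{-1,1\}^n$. Given $\kappa$, $\epsilon$ and samples from $\mu$, Algorithm~\ref{alg:main} runs in time $n^{(1/\epsilon)^{O(\kappa)}}$, where the implied constant is absolute. Its output $\hat X$ can be coupled with a vector $X'\sim\mu$, independent of the samples, so that
\[
\PP[\hat X_i\ne X'_i]\le\epsilon\qquad\text{for every }i.
\]
In particular, its earthmover error is at most $\epsilon n$.
\end{theorem}

When the graph is sparse, the dependence on $\epsilon$ can be much improved.

\begin{theorem}\label{thm:sparse}
Fix $b,d$ with $(d-1)\tanh b<1$. One can learn to sample from $(b,d)$-sparse CMRFs
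\begin{enumerate}
\item with total variation error $\epsilon$, in time $n^{O(\log(n/\epsilon))}$;
\item with earthmover error $\epsilon n$, in time $C_\epsilon\, n^{O(\log(1/\epsilon))}$, provided that the biases lie in $[-b,b]$.
\end{enumerate}
The implied constants depend only on $b$ and $d$, and $C_\epsilon$ depends only on $b$, $d$ and $\epsilon$.
\end{theorem}

The reduction in~\cite{MMS} converts a proper learner with $\epsilon=e^{-\Theta(k)}$ into an algorithm for noisy parities of size $2k+2$. This suggests that $\log(1/\epsilon)$ is the right order for the exponent. It does not prove optimality here, since our learners are improper.

\subsection{Learning to sample by repeated regression}

In this subsection we prove Theorem~\ref{thm:main}. Set
\begin{gather*}
T=2\ln\frac{16}\epsilon,\qquad\Lambda=\sqrt\kappa\,e^{2\kappa T},\qquad L=\left\lceil\frac{32\kappa T^2\Lambda^2}{\epsilon}\right\rceil,\qquad h=\frac TL,\\
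\eta=\frac{\sqrt\epsilon}{4(L+1)},\qquad\delta=\frac{\eta^2}{8T\Lambda^2},\qquad K=\left\lceil\frac{2e^{\kappa T}}{\delta}\ln\frac2\eta\right\rceil.
\end{gather*}
Then $T$, $L$ and $K$ are at most $(1/\epsilon)^{O(\kappa)}$. Since $2\kappa h<1$, we may put $\sigma=\sqrt{h-2\kappa h^2}$.

Let $X\sim\mu$, and let $G_1,G'_1,\dots,G_L,G'_L$ be standard Gaussian vectors in $\R^n$, independent of each other and of $X$. Define $Y_0=0$ and
\begin{equation}\label{eq:Y}
Y_j=Y_{j-1}+h\left(X+\sqrt{2\kappa}\,G'_j\right)+\sigma G_j,\qquad1\le j\le L.
\end{equation}
Given $X$, the vector $Y_j$ is Gaussian with mean $jhX$ and covariance $jhI$. By Bayes' rule, the law of $X$ given $Y_j=y$ is $\mu_y$. This is Eldan's stochastic localization~\cite{Eldan}, in the form given in~\cite{EM}, with the noise of each step split into two parts. The large part $G_j$ will be recorded. The small part $G'_j$ is never recorded, and is there so that Lemma~\ref{lem:poincare} applies. Put
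\begin{equation}\label{eq:Z}
Z_0=(G_1,\dots,G_L),\qquad Z_j=\left(Y_j/\sqrt{jh},\,G_{j+1},\dots,G_L\right)\quad\text{for }1\le j\le L.
\end{equation}

Let $\Phi_j$ be the column vector of all orthonormal multivariate Hermite polynomials of total degree at most $K$, evaluated at $Z_j$, and let $\Phi_{L+1}=X$. For $0\le j\le L$, define
\[
A_j(x)=\E[\Phi_j\Phi_j^\top\mid X=x],\qquad B_j(x)=\E[\Phi_{j+1}\Phi_j^\top\mid X=x].
\]
These are explicit Gaussian integrals that do not depend on $\mu$. The algorithm performs $L+1$ least squares regressions, backwards in $j$, as in least squares Monte Carlo~\cite{LS}.

\begin{algorithm}[ht]
\caption{Sampling by Repeated Regression}\label{alg:main}
\begin{algorithmic}
\STATE Input: $\kappa$, $\epsilon$, and samples $x^{(1)},\dots,x^{(m)}$ from $\mu$, with $m$ as in Lemma~\ref{lem:estimate}.
\STATE Output: A point of $\{-1,1\}^n$.
\FOR{$0\le j\le L$}
\STATE Set $\hat A_j=\frac1m\sum_kA_j(x^{(k)})$ and $\hat B_j=\frac1m\sum_kB_j(x^{(k)})$.
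\ENDFOR
\STATE Set $\hat C=\hat B_L\hat A_L^{-1}\hat B_{L-1}\hat A_{L-1}^{-1}\cdots\hat B_0\hat A_0^{-1}$.
\STATE Draw a fresh standard Gaussian vector $Z_0\in\R^{nL}$ and compute $\Phi_0$.
\RETURN $\hat X=\sgn(\hat C\Phi_0)$, taken coordinatewise, with $\sgn(0)=1$.
\end{algorithmic}
\end{algorithm}

We first analyze an ideal version in which each regression is an exact conditional expectation:
\[
V_{L+1}=X,\qquad V_j=\E[V_{j+1}\mid Z_j]\quad\text{for }j=L,\dots,0.
\]
The $\sigma$-fields generated by the $Z_j$ are not nested, so these conditional expectations do not collapse to a single one. We write $V_{j,i}$ for coordinate $i$ of $V_j$.

\begin{lemma}\label{lem:step}
For all $i$ and all $0\le j\le L$, the variable $V_{j,i}$ is a $C^1$ function of $Z_j$ with values in $[-1,1]$ and gradient of norm at most $\sqrt T\Lambda$. Moreover, for $1\le j\le L$,
\[
\|V_{j,i}-V_{j-1,i}\|_2^2\le4\kappa h^2\Lambda^2.
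\]
\end{lemma}

\begin{proof}
Fix $i$. The variables $G'_j,G_j,\dots,G_L$ are independent of $(X,Y_{j-1})$. Hence, given $Z_{j-1}$, the vector $X$ has law $\mu_{Y_{j-1}}$ and $G'_j$ is an independent standard Gaussian. It follows that $V_{j,i}=v_j(Y_j,G_{j+1},\dots,G_L)$, where $v_L(y)=\E_{\mu_y}X_i$ and
\begin{equation}\label{eq:v}
v_{j-1}(y,g_j,\dots,g_L)=\E\,\Xi,\qquad\Xi=v_j\left(y+h(X+\sqrt{2\kappa}\,\Gamma)+\sigma g_j,\,g_{j+1},\dots,g_L\right),
\end{equation}
with the expectation taken over $X\sim\mu_y$ and $\Gamma$. By induction, each $v_j$ takes values in $[-1,1]$ and is $C^1$ with bounded gradient.

Let $a_j=\sup|\nabla_yv_j|$. We have $\nabla v_L=\Cov(\mu_y)e_i$, so $|\nabla v_L|^2\le\kappa\Var_{\mu_y}(X_i)$ and $a_L\le\sqrt\kappa$. As a function of $X+\sqrt{2\kappa}\,\Gamma$, the variable $\Xi$ has gradient of norm at most $ha_j$. Lemma~\ref{lem:poincare}, applied to $\mu_y$ with $s^2=2\kappa$, gives
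\begin{equation}\label{eq:var}
\Var\Xi\le4\kappa h^2a_j^2.
\end{equation}
In~\eqref{eq:v}, the vector $y$ enters both through the argument of $v_j$ and through the law of $X$. For a unit vector $e$ we therefore have
\[
|e\cdot\nabla_yv_{j-1}|=\left|\E[e\cdot\nabla_yv_j]+\Cov(\Xi,e\cdot X)\right|\le a_j+\sqrt{\kappa\Var\Xi}\le(1+2\kappa h)a_j.
\]
Thus $a_j\le\sqrt\kappa(1+2\kappa h)^L\le\Lambda$ for all $j$. Since $\|V_{j,i}-V_{j-1,i}\|_2^2=\E\Var(V_{j,i}\mid Z_{j-1})$, the second claim follows from~\eqref{eq:var}.

For the first claim, \eqref{eq:v} gives $|\nabla_{g_k}v_{k-1}|\le\sigma\Lambda\le\sqrt h\Lambda$. The remaining steps of the recursion only average this gradient, so $|\nabla_{g_k}v_j|\le\sqrt h\Lambda$ whenever $j<k$. In the coordinates~\eqref{eq:Z}, the squared norm of the whole gradient is at most $jh\Lambda^2+(L-j)h\Lambda^2=T\Lambda^2$.
\end{proof}

On the probability space above, $V_0$ is independent of $X$. Nevertheless their laws are close. To see this we couple the steps in a different way, so that they become orthogonal.

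\begin{lemma}\label{lem:couple}
There is a coupling of $Z_0$ with a vector $X'\sim\mu$ such that $\|X'_i-V_{0,i}\|_2\le\sqrt\epsilon/2$ for every $i$.
\end{lemma}

\begin{proof}
Start with $Z_0$ and let $V'_0=V_0$, which is a function of $Z_0$. For $j=0,\dots,L$, use fresh randomness to draw $V'_{j+1}$ from the conditional law of $V_{j+1}$ given $V_j=V'_j$. By induction, $(V'_j,V'_{j+1})$ has the same law as $(V_j,V_{j+1})$. In particular $X':=V'_{L+1}$ has law $\mu$.

Since $V_j=\E[V_{j+1}\mid Z_j]$ is a function of $Z_j$, we have $\E[V_{j+1}\mid V_j]=V_j$. The Markov chain $(V'_j)$ is therefore a martingale. Its increments are orthogonal, so Lemma~\ref{lem:step} gives
\[
\|X'_i-V_{0,i}\|_2^2=\sum_{j=0}^L\|V_{j+1,i}-V_{j,i}\|_2^2\le\frac{4\kappa T^2\Lambda^2}{L}+\|X_i-V_{L,i}\|_2^2.
\]
The first term is at most $\epsilon/8$. Since $V_{L,i}$ is the best predictor of $X_i$ from $Y_L$, the second is at most
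\[
\|X_i-\sgn Y_{L,i}\|_2^2=4\,\PP[\Gamma_1>\sqrt T]\le2e^{-T/2}=\epsilon/8.\qedhere
\]
\end{proof}

Next we replace conditional expectations by polynomial regressions. Let $\Pi_j$ be the orthogonal projection in $L^2$ onto polynomials of degree at most $K$ in $Z_j$, applied to vectors coordinatewise. Define $P_{L+1}=X$ and $P_j=\Pi_jP_{j+1}$.

\begin{lemma}\label{lem:project}
For every $i$, $\|P_{0,i}-V_{0,i}\|_2\le\sqrt\epsilon/4$.
\end{lemma}

\begin{proof}
The vector $Z_j$ has the law of $U+\Gamma$, where $U=(\sqrt{jh}\,X,0,\dots,0)$ is $\kappa T$-semi-log-concave. We also have $\delta\le1/(2\kappa T)$, because $\Lambda^2\ge\kappa$. Theorem~\ref{thm:jackson} and Lemma~\ref{lem:step} give
\[
\|V_{j,i}-\Pi_jV_{j,i}\|_2\le\Lambda\sqrt{2T\delta}+\exp(-\delta Ke^{-\kappa T}/2)\le\eta.
\]
The range of $\Pi_j$ consists of functions of $Z_j$, so $\Pi_jV_{j+1}=\Pi_jV_j$. Hence
\[
P_j-V_j=\Pi_j(P_{j+1}-V_{j+1})+(\Pi_jV_j-V_j).
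\]
As $\Pi_j$ is a contraction, the error in each coordinate grows by at most $\eta$ in each of the $L+1$ steps.
\end{proof}

It remains to estimate the projections from samples.

\begin{lemma}\label{lem:estimate}
Let $R=e(nTK)^{K/2}$, $D=(nL+1)^K$ and $m=\lceil16(2L+2)^2R^{8L+16}D/\epsilon\rceil$. The matrices $\hat A_j$ are always invertible, and $\|(\hat C\Phi_0)_i-P_{0,i}\|_2\le\sqrt\epsilon/4$ for every $i$. Here the norm averages over both $Z_0$ and the samples.
\end{lemma}

\begin{proof}
Let $p$ have degree at most $K$, and let $|u|^2\le nT$. The Hermite expansion shows that $\E|\nabla p(\Gamma)|^2\le K\|p(\Gamma)\|_2^2$. Thus the operator $u\cdot\nabla$ has norm at most $\sqrt{nTK}$ on such polynomials, and Taylor's formula gives
\[
\|p(\Gamma+u)\|_2\le\sum_{k=0}^K\frac{(nTK)^{k/2}}{k!}\|p(\Gamma)\|_2\le R\|p(\Gamma)\|_2.
\]
Applying this to $p(\cdot+u)$ and $-u$ gives $\|p(\Gamma+u)\|_2\ge R^{-1}\|p(\Gamma)\|_2$. Given $X=x$, each $Z_j$ has the law of $\Gamma+u$ for such a $u$. It follows that
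\[
R^{-2}I\preceq A_j(x)\preceq R^2I,\qquad\|B_j(x)\|\le R^2,
\]
where the last bound uses Cauchy--Schwarz and, for $j=L$, the inequality $|x|\le R$. The same bounds hold for the averages $\hat A_j,\hat B_j$ and for $A_j=\E A_j(X)$ and $B_j=\E B_j(X)$.

The normal equations give $\Pi_j\Phi_{j+1}=B_jA_j^{-1}\Phi_j$. Thus $P_0=C\Phi_0$ with $C=B_LA_L^{-1}\cdots B_0A_0^{-1}$. Each of $C$ and $\hat C$ is a product of $2L+2$ factors of norm at most $R^2$, and $\|\hat A_j^{-1}-A_j^{-1}\|\le R^4\|\hat A_j-A_j\|$. Replacing one factor at a time yields
\[
\|\hat C-C\|\le R^{4L+6}\sum_{j=0}^L\left(\|\hat A_j-A_j\|+\|\hat B_j-B_j\|\right).
\]
The matrices $A_j(x)$ and $B_j(x)$ have at most $D$ columns, so their squared Frobenius norms are at most $DR^4$. Each of the $2L+2$ norms in the sum therefore has second moment at most $DR^4/m$. This gives
\[
\E\|\hat C-C\|^2\le(2L+2)^2R^{8L+16}D/m\le\epsilon/16.
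\]
The entries of $\Phi_0$ are orthonormal and independent of the samples, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Couple the algorithm's Gaussian vector $Z_0$ with $X'$ as in Lemma~\ref{lem:couple}, independently of the samples. If $\hat X_i\ne X'_i$ then $|(\hat C\Phi_0)_i-X'_i|\ge1$. By Lemmas~\ref{lem:couple}, \ref{lem:project} and~\ref{lem:estimate},
\[
\PP[\hat X_i\ne X'_i]\le\|(\hat C\Phi_0)_i-X'_i\|_2^2\le\left(\frac{\sqrt\epsilon}4+\frac{\sqrt\epsilon}4+\frac{\sqrt\epsilon}2\right)^2=\epsilon.
\]
Conditioned on the samples, $(\hat X,X')$ is a coupling of $\hat\mu$ and $\mu$. Hence $\E W(\hat\mu,\mu)\le\epsilon n$.

Each entry of $A_j(x)$ or $B_j(x)$ is the mean of a polynomial of degree at most $2K$ in at most $2K$ jointly Gaussian variables with known means and covariances. Wick's formula computes it in $K^{O(K)}$ operations. The total time is
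\[
mLD^{O(1)}K^{O(K)}=(nTKL)^{O(KL)}\le n^{(1/\epsilon)^{O(\kappa)}}.\qedhere
\]
\end{proof}

\begin{remark}
The map $Z_0\mapsto V_0$ is a discrete relative of the Brownian transport map of Mikulincer and Shenfeld~\cite{MS}. El Alaoui, Montanari and Sellke~\cite{EMS} used stochastic localization to sample in transportation distance from a model with known parameters. They simulate the process forwards, which requires an estimate of its drift that is stable under perturbation. The backward regressions avoid this requirement.
\end{remark}

\begin{remark}
The entries of $A_j(x)$ and $B_j(x)$ are polynomials of degree at most $2K$ in $x$, so $P_0$ depends on $\mu$ only through its moments of degree at most $2K$. Consequently, two $\kappa$-semi-log-concave distributions on the cube that share these moments are within earthmover distance $2\epsilon n$ of each other.
\end{remark}

\subsection{Sparse CMRFs in the uniqueness regime}

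We now prove Theorem~\ref{thm:sparse}. Number the visible vertices $1,\dots,n$ and let $f_i=\E[X_i\mid X_1,\dots,X_{i-1}]$. Both algorithms learn functions $\hat f_i$ with values in $[-1,1]$, and then generate $\hat X_1,\dots,\hat X_n$ in order, giving $\hat X_i$ conditional mean $\hat f_i(\hat X_1,\dots,\hat X_{i-1})$. We couple $\hat X$ with $X\sim\mu$ by using the same uniform variable to generate $X_i$ and $\hat X_i$. For an accuracy $\eta$ to be chosen, let $p_i$ be the approximation to $f_i$ from Lemma~\ref{lem:uniform}, and let $k=\lceil C\ln(1/\eta)\rceil$.

The first part uses low degree regression for each conditional mean, as was done for restricted Boltzmann machines in~\cite{GKK}.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 1]
Let $\eta=\epsilon/(2n)$ and $D=(n+1)^k$. Since $|p_i|\le2$ on the cube, Parseval's identity puts its coefficient vector in the Euclidean ball of radius $2$. Estimate all moments of $\mu$ of degree at most $2k$ to within $\eta^2/(9D)$, with total failure probability at most $\epsilon/2$. Every multilinear polynomial $p(x_1,\dots,x_{i-1})$ of degree at most $k$ with coefficients in this ball has coefficient $\ell_1$ norm at most $2\sqrt D$. Hence the empirical value of $\E(X_i-p)^2$ is within $\eta^2$ of the true value.

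Minimize this convex empirical loss over the ball, to within $\eta^2$, and clip the resulting polynomial to $[-1,1]$ to obtain $\hat f_i$. Since $\E(X_i-p)^2=\E(X_i-f_i)^2+\E(f_i-p)^2$, we get $\|\hat f_i(X)-f_i(X)\|_2\le2\eta$. The probability that $X$ and $\hat X$ first differ at $i$ is at most $\frac12\E|\hat f_i(X)-f_i(X)|\le\eta$. The total variation error is thus at most $n\eta+\epsilon/2=\epsilon$. The running time is polynomial in $D$ and $1/\eta$.
\end{proof}

For constant $\eta$ the two sequences will differ in many places, and we must control how the differences spread. We therefore use $p_i$ only in the analysis. The algorithm greedily grows a conditioning set, in the manner of~\cite{Bresler}, and estimates the conditional mean given that set.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 2]
Choose the numbering of the visible vertices uniformly at random. Let $\kappa=\kappa_{b,d}$ and $\eta=(\epsilon e^{-\kappa}/4)^2$. The coefficients of $p_i$ have $\ell_1$ norm at most $B=2^{1+\eta^{-C}}$. Let $\zeta=\eta/B$. For $J\subseteq\{1,\dots,i-1\}$, write $f_{i,J}=\E[X_i\mid X_J]$ and $\mathcal E(J)=\E f_{i,J}^2\in[0,1]$.

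For each $i$, start with $J=\emptyset$. As long as there is a set $F\subseteq\{1,\dots,i-1\}$ of size at most $k$ for which the estimated gain $\mathcal E(J\cup F)-\mathcal E(J)$ is at least $\zeta^2/2$, add one such set to $J$. If all gains are estimated to within $\zeta^2/4$, there are at most $4/\zeta^2$ additions, and we stop after that many in any case. Let $\hat f_i$ be the empirical table for $f_{i,J}$.

All sets involved have size $O_\eta(1)$. Each assignment to a set of size $s$ has probability at least $(e^{-2b(d+1)}/2)^s$. By Hoeffding's inequality and a union bound over these sets, $O_\eta(\log n)$ samples estimate all gains to within $\zeta^2/4$ and all table entries to within $\eta$, except with probability $\epsilon/2$. The running time is $O_\eta(n^{k+O(1)})$. Assume from now on that the estimates have this accuracy.

At termination, every true gain is at most $\zeta^2$. For each monomial $\chi_F=\prod_{j\in F}X_j$ with $F$ as above,
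\[
|\E[(f_i-f_{i,J})\chi_F]|=|\E[(f_{i,J\cup F}-f_{i,J})\chi_F]|\le\sqrt{\mathcal E(J\cup F)-\mathcal E(J)}\le\zeta.
\]
Therefore
\[
\|f_i-f_{i,J}\|_2^2=\E[(f_i-f_{i,J})f_i]\le\E[(f_i-f_{i,J})p_i]+2\eta\le B\zeta+2\eta=3\eta.
\]
Let $\pi_i=\PP[X_i\ne\hat X_i]=\frac12\E|f_i(X)-\hat f_i(\hat X)|$, conditioned on the samples and the numbering. We pass from $f_i(X)$ to $f_{i,J}(X)$, then to $f_{i,J}(\hat X)$ using Lemma~\ref{lem:influence}, and then to $\hat f_i(\hat X)$. This gives
\[
\pi_i\le2\sqrt\eta+\sum_{j<i}\omega(i,j)\pi_j.
\]
By iteration,
\[
\pi_i\le2\sqrt\eta\sum_{r\ge0}\ \sum_{i>j_1>\dots>j_r}\omega(i,j_1)\cdots\omega(j_{r-1},j_r).
\]
A fixed sequence of $r+1$ distinct vertices is numbered in decreasing order with probability $1/(r+1)!$. By~\eqref{eq:rows}, for each fixed vertex the right side has mean at most $2\sqrt\eta\,e^\kappa=\epsilon/2$ over the numbering. Adding $\epsilon n/2$ for the event that the estimates fail, the earthmover error is at most $\epsilon n$.
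\end{proof}

\section{Hardness of learning CMRFs beyond the thresholds}

Throughout this section, $\mathcal C$ denotes one of two classes of Ising models. The first consists of the $(b,d)$-sparse models with biases in $[-b,b]$, for fixed $b,d$ with $(d-1)\tanh b>1$. The second consists of the models with $\Delta(M)\le\Delta_0$, for a fixed $\Delta_0>1$. Constants may depend on $\mathcal C$.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $n$ and all $1\le m\le e^{cn}$. Every algorithm that uses at most $m$ samples, whatever its running time, has earthmover error at least $cn$ on some CMRF from $\mathcal C$ with $n$ visible vertices and $(nm)^{O(1)}$ vertices in total.
\end{theorem}

\subsection{Phase gadgets}

Beyond either threshold, many weakly coupled spins can act together as one strongly coupled spin. This is the idea behind Sly's reduction~\cite{Sly}. For the spectral threshold it was used in~\cite{GKKa}, and Risteski and Vuong~\cite{RV} used it to simulate arbitrary Ising models, as we do in Lemma~\ref{lem:simulate}. We derive the following form of the gadgets in Appendix~\ref{app:gadget}.

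\begin{lemma}\label{lem:gadget}
There are constants $a\in(0,1)$ and $w>0$ such that for all $t\ge1$ and $0<\xi\le1/2$ there is an Ising model on $(t/\xi)^{O(1)}$ vertices, $t$ of which are called terminals, with these properties.
\begin{enumerate}
\item The probability of each assignment $\tau$ to the terminals is within a factor $e^{\pm\xi}$ of
\[
Q(\tau)=\frac12\sum_{s=\pm1}\prod_{k=1}^t\frac{1+as\tau_k}2.
\]
\item Take disjoint copies of the model. Add a matching between terminals of different copies, with weights in $[-w,w]$, and add biases in $[-w,w]$ to terminals. The result lies in $\mathcal C$.
\end{enumerate}
\end{lemma}

By a {\em noisy copy} of $y\in\{-1,1\}^n$ we mean the vector obtained by multiplying the coordinates of $y$ by independent signs of mean $a$.

\begin{lemma}\label{lem:simulate}
Let $(s_1,\dots,s_r)$ be drawn from an Ising model with weights and biases in $[-B,B]$, where $B\ge1$ and $r\ge n$. For $0<\xi\le1/2$, some CMRF from $\mathcal C$ with $(rB/\xi)^{O(1)}$ vertices is within total variation distance $\xi$ of a noisy copy of $(s_1,\dots,s_n)$.
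\end{lemma}

\begin{proof}
Take $r$ gadgets. Suppose first that their terminals have law exactly $Q$, and call the mixing sign of gadget $k$ its phase $s_k$. Join a terminal of gadget $k$ to a terminal of gadget $l$ by an edge of weight $u$. Summing over these two terminals multiplies the weight of the phases by
\[
\cosh(u)\left(1+a^2\tanh(u)s_ks_l\right)\ \propto\ \exp\left(\artanh(a^2\tanh u)\,s_ks_l\right).
\]
Similarly, a bias $u$ on an otherwise unused terminal of gadget $k$ gives $s_k$ the bias $\artanh(a\tanh u)$. These contributions add and vary continuously with $u\in[-w,w]$. Hence $t=O(rB)$ terminals per gadget suffice to give the phases exactly the desired law. Making one unused terminal visible in each of the first $n$ gadgets produces a noisy copy of $(s_1,\dots,s_n)$.

Now use the true gadgets, with accuracy $\xi/(2r)$. The weight of each assignment to all the terminals changes by a factor within $e^{\pm\xi/2}$, so its probability changes by a factor within $e^{\pm\xi}$. The total variation distance is at most $1-e^{-\xi}\le\xi$.
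\end{proof}

\subsection{Hiding a random list}

We now store a random list of words in the hidden vertices. As in the cryptographic lower bound of~\cite{MMS}, the learner cannot come close to the words it has not seen.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1,\dots,c_{2m}$ be independent uniform elements of $\{-1,1\}^n$. Let $\nu$ be the law of a noisy copy of $c_k$ for a uniform index $k$.

Run the algorithm on $m$ samples from $\nu$. Condition on the indices that were used, on the corresponding words, and on the samples. This fixes the output law $\hat\nu$, while the unused words, of which there are at least $m$, remain independent and uniform. The function
\[
F(x)=\tfrac12\max\left(0,\ \max_{k\text{ unused}}c_k\cdot x\right)
\]
is $1$-Lipschitz in Hamming distance. Its mean under $\nu$ is at least $an/4$, since a noisy copy of $c_k$ has expected inner product $an$ with $c_k$. For fixed $x$, the subgaussian maximal inequality bounds the mean of $F(x)$ over the unused words by $\frac12\sqrt{2n\ln(2m+1)}$. With $c=a^2/64$ and $n$ large, this is at most $an/8$. So there is a list for which $\E W(\hat\nu,\nu)\ge an/8$.

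Fix such a list and let $\xi=a/(32(m+1))$. For $y\in\{-1,1\}^n$ and $z\in\{0,1\}^{2m}$, put
\[
H(y,z)=\Big(\sum_kz_k-1\Big)^2+\Big|y-\sum_kz_kc_k\Big|^2.
\]
This vanishes when $z=e_k$ and $y=c_k$ for some $k$, and is at least $1$ otherwise. Let $\beta=n+2m+\ln(1/\xi)$. The distribution proportional to $e^{-\beta H}$ is an Ising model in the spins $y_i$ and $2z_k-1$, with parameters of size $(nm)^{O(1)}$. It gives the event $H\ne0$ probability at most $2^{n+2m}e^{-\beta}\le\xi$. By Lemma~\ref{lem:simulate}, there is a CMRF $\mu$ from $\mathcal C$ with $(nm)^{O(1)}$ vertices and $TV(\mu,\nu)\le2\xi$.

Replacing $\nu$ by $\mu$, both as the source of the $m$ samples and as the target, changes the earthmover error by at most $2\xi(m+1)n=an/16$. The error on $\mu$ is therefore at least $an/16\ge cn$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns guarantees stated in terms of the number of visible vertices, as in Theorem~\ref{thm:intro}. It does not rule out algorithms whose resources grow with the total number $N$ of vertices. Indeed, $\mathrm{poly}(N)$ samples always suffice if exponential time is allowed~\cite{MMS}. We also leave open the behavior exactly at the two thresholds, and whether an improper learner can reach error $o(n)$ in polynomial time below them.
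\end{remark}

\appendix

\section{Gaussian Noise and Polynomial Approximation}

We use the Brascamp--Lieb inequality~\cite{BL} in the following form. If a probability density $e^{-\Psi}$ on $\R^q$ satisfies $\nabla^2\Psi\succeq cI$ with $c>0$, then $\Var f\le c^{-1}\E|\nabla f|^2$ under that density.

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Let $\mu$ be the law of $U$. Since $|U|$ is constant, the density of $U+s\Gamma$ at $z$ is proportional to $e^{-|z|^2/(2s^2)}\,\E e^{z\cdot U/s^2}$. The Hessian of its negative logarithm is $s^{-2}I-s^{-4}\Cov(\mu_{z/s^2})\succeq I/(2s^2)$. Now apply the Brascamp--Lieb inequality.
\end{proof}

For the rest of this section, let $U\sim\mu$ be $\lambda$-semi-log-concave, and let $Y_t=tU+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion. Given $Y_t=y$, the vector $U$ has law $\mu_y$, and $Y_1$ has the law of $y+(1-t)U+\sqrt{1-t}\,\Gamma$.

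\begin{lemma}\label{lem:decay}
Let $r$ be a continuous function of polynomial growth such that $\E[r(Y_1)p(Y_1)]=0$ for all polynomials $p$ of degree at most $K$. Then for $0<s<1$,
\[
\big\|\E[r(Y_1)\mid Y_s]\big\|_2^2\le s^{(K+1)e^{-\lambda}}\|r(Y_1)\|_2^2.
\]
\end{lemma}

\begin{proof}
Assume that $r$ is not identically zero. For $0<t<1$, define
\[
u(t,y)=\E[r(Y_1)\mid Y_t=y]=\sum_x\mu_y(x)\,\E\,r\left(y+(1-t)x+\sqrt{1-t}\,\Gamma\right),\qquad H(t)=\E\,u(t,Y_t)^2.
\]
The function $u$ is smooth, and its derivatives grow at most polynomially in $y$, locally uniformly in $t$. Since $Y_t$ has Gaussian tails, this justifies the differentiations and integrations by parts below.

Let $w(t,y)=\E\exp(y\cdot U-t|U|^2/2)$. The density $\rho_t$ of $Y_t$ is $w(t,\cdot)$ times the density of $N(0,tI)$. Put $F=r\cdot w(1,\cdot)$, which is square integrable for the standard Gaussian measure. Completing the square gives
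\begin{equation}\label{eq:quotient}
u(t,y)=\frac{\E\,F(y+\sqrt{1-t}\,\Gamma)}{w(t,y)}.
\end{equation}

We first show that $H$ vanishes to high order at $0$. Let $\mathsf O_a$ be the Ornstein--Uhlenbeck operator, which multiplies the Hermite component of degree $k$ by $a^k$. By~\eqref{eq:quotient},
\[
H(t)=\E\left[\frac{(\mathsf O_{\sqrt t}F)(\Gamma)^2}{w(t,\sqrt t\,\Gamma)}\right].
\]
The hypothesis says that $F$ has no Hermite components of degree at most $K$. Gaussian hypercontractivity~\cite{Nelson} states that $\|\mathsf O_{1/\sqrt3}\,g\|_4\le\|g\|_2$ in the Gaussian norms. For $t\le1/3$ it gives
\[
\|\mathsf O_{\sqrt t}F\|_4\le\|\mathsf O_{\sqrt{3t}}F\|_2\le(3t)^{(K+1)/2}\|F\|_2.
\]
Also, $1/w(t,\sqrt t\,\Gamma)\le\exp(|U||\Gamma|+|U|^2/2)$, which is square integrable. By Cauchy--Schwarz, $H(t)=O(t^{K+1})$ as $t\to0$. The implied constant may depend on $r$, $\mu$ and the dimension, and plays no further role. Since $\mathsf O_{\sqrt t}$ is injective, $H(t)>0$ for all $0<t<1$.

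Next we prove a differential inequality for $H$. Let
\[
\mathcal D=\partial_t+\tfrac12\Delta+\nabla\ln w\cdot\nabla,\qquad\Sigma=\nabla^2\ln w=\Cov(\mu_y),
\]
where $\Delta$ is the Laplacian in $y$. The numerator and denominator of~\eqref{eq:quotient} are both annihilated by $\partial_t+\frac12\Delta$. Hence $\mathcal Du=0$, and differentiating gives $\mathcal D\nabla u=-\Sigma\nabla u$. Moreover, $\partial_t\rho_t=\frac12\Delta\rho_t-\mathrm{div}(\rho_t\nabla\ln w)$, so $\frac d{dt}\E\,g(t,Y_t)=\E\,\mathcal Dg(t,Y_t)$. Taking $g=u^2$ and then $g=|\nabla u|^2$, we get
\[
H'=\E|\nabla u|^2,\qquad H''=\E\|\nabla^2u\|_F^2-2\,\E[\nabla u\cdot\Sigma\nabla u].
\]
Note that $H'>0$, because $u(t,Y_t)$ has mean zero and is not identically zero.

Let $\mathcal L=\Delta+\nabla\ln\rho_t\cdot\nabla$. Integration by parts gives $H'=-\E[u\,\mathcal Lu]$, so $\E(\mathcal Lu)^2\ge(H')^2/H$. Since $-\nabla^2\ln\rho_t=I/t-\Sigma$, we have $\nabla\mathcal Lu=\mathcal L\nabla u-(I/t-\Sigma)\nabla u$. Integrating by parts again gives Bochner's identity
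\[
\E(\mathcal Lu)^2=-\E[\nabla u\cdot\nabla\mathcal Lu]=\E\|\nabla^2u\|_F^2+H'/t-\E[\nabla u\cdot\Sigma\nabla u].
\]
Combining these facts with $\Sigma\preceq\lambda I$, we obtain
\[
H''=\E(\mathcal Lu)^2-\frac{H'}t-\E[\nabla u\cdot\Sigma\nabla u]\ge\frac{(H')^2}H-\frac{H'}t-\lambda H'.
\]
Equivalently, the function $\mathcal N(t)=tH'(t)/H(t)$ satisfies $(\ln\mathcal N)'\ge-\lambda$. Thus $e^{\lambda t}\mathcal N(t)$ is nondecreasing.

Suppose that $e^{\lambda t_0}\mathcal N(t_0)=k_0<K+1$ for some $t_0$. Then $\mathcal N\le k_0$ on $(0,t_0]$, so $H(t)\ge H(t_0)(t/t_0)^{k_0}$ there. This contradicts $H(t)=O(t^{K+1})$. Hence $\mathcal N\ge(K+1)e^{-\lambda}$ on $(0,1)$, and $H(s)\le(s/t)^{(K+1)e^{-\lambda}}H(t)$ for $s<t<1$. To finish, use $H(t)\le\|r(Y_1)\|_2^2$ and let $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
Take $Z=Y_1$. Let $p$ be the minimizing polynomial, so that $r=f-p$ satisfies the hypothesis of Lemma~\ref{lem:decay}. Let $s=1-\delta$. Given $Y_s=y$, the vector $Z$ has the law of $y+\delta U+\sqrt\delta\,\Gamma$ with $U\sim\mu_y$. The vector $\delta U$ is $\delta^2\lambda$-semi-log-concave, and $\delta\ge2\delta^2\lambda$. Lemma~\ref{lem:poincare} therefore gives $\Var(f(Z)\mid Y_s)\le2\delta\ell^2$. With $r$ and $f$ evaluated at $Z$, and using $|f|\le1$,
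\[
\|r\|_2^2=\E[rf]=\E\big[r\,(f-\E[f\mid Y_s])\big]+\E\big[\E[r\mid Y_s]\,f\big]\le\|r\|_2\left(\ell\sqrt{2\delta}+(1-\delta)^{Ke^{-\lambda}/2}\right).
\]
The theorem follows.
\end{proof}

\section{Self-Avoiding Walks and Correlation Decay}

We use Weitz's identity~\cite{Weitz}, which holds for all two-spin systems, in the following form. Fix a vertex $u$ of an Ising model. Consider the tree whose nodes are the self-avoiding walks starting at $u$, where the children of a walk are its extensions by one edge. Each node $a$ inherits the bias $\theta_a$ of its last vertex, and each tree edge inherits the weight of the corresponding edge. There are real constants $c_a$, which account for edges that close a cycle and do not depend on $\theta$, such that $\E X_u=\tanh h_{\mathrm{root}}$, where
\begin{equation}\label{eq:tree}
h_a=\theta_a+c_a+\sum_{a'\text{ child of }a}\varphi_{aa'}(h_{a'}),\qquad\varphi_{aa'}(h)=\artanh(\tanh M_{aa'}\tanh h).
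\end{equation}
Writing $\tau=\tanh M_{aa'}$, we have
\begin{equation}\label{eq:phi}
\varphi_{aa'}'(h)=\frac{\tau}{1+(1-\tau^2)\sinh^2h}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
We have $\Cov(X_u,X_v)=\partial_{\theta_v}\E X_u=\Var(X_u)\,\partial_{\theta_v}h_{\mathrm{root}}$. By the chain rule, $\partial_{\theta_v}h_{\mathrm{root}}$ is a sum, over self-avoiding walks from $u$ to $v$, of products of the derivatives~\eqref{eq:phi}. For real $h$, each derivative has absolute value at most $|\tau|$. This proves the first claim.

Conditioning on $X_{J\setminus\{u\}}$ gives an Ising model on a subgraph. In that model $\E[X_v\mid X_u]$ is an affine function of $X_u$ with slope $\Cov(X_u,X_v)/\Var(X_u)$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Tilting an Ising model only changes its biases. By Remark~\ref{rem:closed}, it suffices to bound the covariance of the uncensored model for arbitrary $\theta$. For the first class, use Lemma~\ref{lem:influence} and the row sum bound~\eqref{eq:rows}. For the third, let $\bar M=(\tanh|M_{uv}|)_{u,v}$. The covariance matrix is dominated entrywise in absolute value by $\sum_{k\ge0}\bar M^k$, which has norm at most $1/(1-\alpha)$.

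For the second class, let $J=M-\lambda_{\min}(M)I$, so that $0\preceq J\preceq\alpha I$, and let $Y=J^{1/2}X+\Gamma$. Given $Y=y$, the spins are independent with means $\tanh(\theta_v+(J^{1/2}y)_v)$. The density of $Y$ is proportional to
\[
\exp\Big(-|y|^2/2+\sum_v\ln\cosh\big(\theta_v+(J^{1/2}y)_v\big)\Big),
\]
and its negative logarithm has Hessian at least $(1-\alpha)I$. For a unit vector $e$, the gradient of $y\mapsto\E[e\cdot X\mid Y=y]$ has squared norm at most $\alpha$. The law of total variance and the Brascamp--Lieb inequality give $\Var(e\cdot X)\le1+\frac\alpha{1-\alpha}=\frac1{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
We may assume that $d\ge2$ and $b>0$. Conditioning on $X_J=x$ deletes $J$ and adds $\sum_{u\in J}M_{u'u}x_u$ to the bias of each remaining vertex $u'$. Apply~\eqref{eq:tree} to this model, with root $v$, and delete all nodes of depth greater than $r\ge1$. This changes $h_a$ by at most $bd$ at each node of depth $r$, and there are at most $2(d-1)^r$ such nodes. By~\eqref{eq:phi}, it changes $h_{\mathrm{root}}$ by at most $2bd((d-1)\tanh b)^r$. Choose $r=O(\ln(1/\eta))$ to make this at most $\eta/2$. Let $f(x)$ be the value of $\tanh h_{\mathrm{root}}$ in the truncated tree. It depends on at most $d^{r+2}=\eta^{-O(1)}$ variables.

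On the strip $|\mathrm{Im}\,h|\le\pi/4$ we have $|\tanh h|\le1$, so each $\varphi_{aa'}$ is analytic there. If $|\mathrm{Im}\,h|\le s\le\pi/4$, then $\mathrm{Re}\sinh^2h\ge-\sin^2s$, and~\eqref{eq:phi} gives $|\varphi'_{aa'}(h)|\le\gamma:=\tanh b/\cos^2s$. As $\varphi_{aa'}$ is real on the real axis, $|\mathrm{Im}\,\varphi_{aa'}(h)|\le\gamma s$. Fix $0<s\le\pi/8$ with $(d-1)\gamma<1$, and put $s_0=s(1-(d-1)\gamma)/(bd)$.

Replace $x\in\{-1,1\}^J$ by $zx$, where $z$ is complex and $|\mathrm{Im}\,z|<s_0$. Every bias then has imaginary part at most $bds_0$ in absolute value. By induction from the leaves, $|\mathrm{Im}\,h_a|\le bds_0+(d-1)\gamma s=s$ at every node other than the root. At the root, $|\mathrm{Im}\,h_{\mathrm{root}}|\le s+\gamma s\le\pi/4$. Thus $z\mapsto f(zx)$ is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,z|<s_0$.

The function $\psi(\zeta)=(4s_0/\pi)\artanh\zeta$ maps the unit disc onto this strip. It satisfies $\psi(0)=0$ and $\psi(\zeta_*)=1$, where $\zeta_*=\tanh(\pi/(4s_0))<1$. Write $f(\psi(\zeta)x)=\sum_jq_j(x)\zeta^j$. Cauchy's estimate gives $|q_j(x)|\le1$. Because $\psi(0)=0$, each $q_j$ is a polynomial of degree at most $j$ in the variables on which $f$ depends. Hence $p=\sum_{j\le k}q_j\zeta_*^j$ is within $\zeta_*^{k+1}/(1-\zeta_*)$ of $f$ on the cube. This is at most $\eta/2$ for some $k=O(\ln(1/\eta))$. Finally, make $p$ multilinear using $x_u^2=1$.
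\end{proof}

\section{Constructing the Phase Gadgets}\label{app:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Consider first the sparse class. By decreasing $b$ slightly we may assume that $e^{-2b}$ is rational. The condition $(d-1)\tanh b>1$ forces $d\ge3$, and is equivalent to $e^{-2b}<(d-2)/d$. This is the non-uniqueness condition on the $d$-regular tree for the Ising model with all weights $-b$ and no biases.

For this model, \cite[Lemma~9, with Definitions~6 and~7]{CGG} provides constants $0<q^-<q^+<1$ with the following property. For every $t$ and $0<\xi'<1$ there is a graph of size $\mathrm{poly}(t,1/\xi')$ and maximum degree at most $d$, with $t$ distinguished vertices of degree at most $d-1$ (its positive terminals). Its configurations are divided into two phases, each of probability at least $(1-\xi')/2$. Given phase $\pm$, the law of these terminals is pointwise within a factor $1\pm\xi'$ of the product law in which each equals $1$ with probability $q^\pm$.

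Every spin is unbiased by symmetry, so letting $\xi'\to0$ shows that $q^++q^-=1$. Both properties now follow with $a=q^+-q^-$, $w=b$ and $\xi'=\xi/4$.

For the spectral class, let $\beta=(1+\Delta_0)/2$ and $w=(\Delta_0-1)/4$. Take the complete graph on $R$ vertices with all weights $\beta/R$ and no biases, and let any $t$ vertices be the terminals. A disjoint union of copies has spectral width $\beta$. Adding a matching increases the width by at most $2w$, which proves the second property.

By the Hubbard--Stratonovich identity, the spins are independent with mean $\tanh\phi$, given a variable $\phi$ whose density is proportional to $e^{Rg(\phi)}$, where $g(\phi)=\ln\cosh\phi-\phi^2/(2\beta)$. Since $\beta>1$, the even function $g$ has exactly two maximizers $\pm\phi_*$. They are nondegenerate, and $g$ decreases quadratically at infinity. Hence $g(\phi_*)-g(\phi)$ lies between two positive constant multiples of $(|\phi|-\phi_*)^2$. It follows that $\big||\phi|-\phi_*\big|\le R^{-1/4}$, except with probability $O(e^{-c'\sqrt R})$ for a constant $c'>0$. With $a=\tanh\phi_*$, the probability of an assignment $\tau$ to the terminals is therefore
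\[
e^{O(tR^{-1/4})}Q(\tau)+O(e^{-c'\sqrt R}).
\]
Since $Q(\tau)\ge((1-a)/2)^t$, the first property holds when $R$ is a sufficiently large constant multiple of $(t/\xi)^4$.
\end{proof}

\end{document}
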